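# Weighted Proximal Synthetic Controls under Stochastic Trends: The Critical Dimension Is Four

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted proximal synthetic controls avoid a model for the treated unit's outcome by reweighting pre-treatment periods to resemble post-treatment periods. This requires overlap in a latent confounder. We ask how much overlap a single trajectory provides when the confounder consists of $d$ stochastic trends. For an arbitrary Lipschitz outcome model, we show that the minimax rate for a constant treatment effect from $T$ periods is $T^{-1/2}$, $(\log T/T)^{1/2}$, $T^{-1/4}$ and $(\log T)^{-1/2}$ for $d=1,2,3,4$, respectively. For $d\ge5$ no estimator is consistent, even if the confounder is observed, the outcome model is smooth, and both confounding bridge functions exist. One weighting estimator attains all four rates without knowledge of $d$. It matches periods on noisy control units with a fixed bandwidth, and needs neither a bridge function nor a completeness condition. We also give a doubly robust version and an asymptotically valid confidence interval.

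## 1 Introduction

### 1.1 Background

Synthetic control (SC) methods estimate the effect of an intervention on one unit from the time series of that unit and of several control units (Abadie et al., 2010). Most impute the untreated outcome by a linear combination of the controls. Shi et al. (2021) treated the controls as proxies of a latent confounder and replaced the linear combination by an outcome bridge function. Qiu et al. (2024) added a second route, in which a treatment bridge function reweights pre-treatment periods so that the confounder has its post-treatment distribution. They combined the two routes in a doubly robust estimator. Because a trend can destroy the overlap needed for weighting, they advised removing trends before the analysis.

Many series used for SCs have stochastic trends, which subtracting a fitted curve does not remove. Theory for such series usually assumes linear cointegration between the treated unit and the controls (Cattaneo et al., 2021; Masini and Medeiros, 2021). Without it, regression estimates of the effect can diverge (Masini and Medeiros, 2022). Recent methods forecast all or part of the treated unit's trend (Shi, Xi and Xie, 2025; Liu and Xu, 2026), and so incur a forecast error.

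Nonlinear relations between integrated series are the subject of nonparametric cointegration (Karlsen et al., 2007; Wang and Phillips, 2009). The closest result we know is that of Chen et al. (2012), who obtained a root-$T$ estimator in a partially linear model with a null recurrent regressor. Their regressor is observed without error, and their linear term has a nondegenerate stationary component, which a treatment indicator lacks. Moreover, a random walk is recurrent only in dimensions one and two.

### 1.2 Our contribution

We determine how many latent stochastic trends can be adjusted for without an outcome model, and at what rate. When the pre- and post-treatment periods have comparable lengths, the minimax rates for a constant effect are as follows.

| Number of trends | 1 | 2 | 3 | 4 | 5 or more |
|---|---|---|---|---|---|
| Minimax rate | $T^{-1/2}$ | $(\log T/T)^{1/2}$ | $T^{-1/4}$ | $(\log T)^{-1/2}$ | no consistent estimator |

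Recurrence is therefore unnecessary. What matters is how often the post-treatment path of the confounder meets its pre-treatment path. Our upper bound allows noisy proxies and discontinuous outcome models, while our lower bound holds with an observed confounder and a smooth outcome model. Thus neither measurement error nor any finite degree of smoothness changes the rates.

It is classical that two independent random walks meet infinitely often exactly when $d\le4$. The inverse squares of the rates above are the classical orders of the number of sites visited by both walks (Erdős and Taylor, 1960; Le Gall, 1986; Lawler, 1991). To our knowledge, their role in treatment effect estimation is new, and establishing it takes two further arguments.

First, matching on noisy proxies leaves a confounding error of order one in every matched pair. We show that these errors cancel, whatever the outcome model. Biane (1989) and Nualart and Xu (2014) studied related cancellation for functions of the difference of two Gaussian processes. We use Fourier moment bounds, as the latter did, but our functions also depend arbitrarily on where the paths meet.

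Second, smoothness carries information between parts of the paths that do not meet. We show, using a prior with components at all spatial scales, that this information cannot improve the rate.

The estimator itself has the familiar pairwise difference form (Honoré and Powell, 2005). The confidence interval applies the serial method of Besag and Clifford (1989) to placebo treatment times.

## 2 Problem setup

We use the notation of Qiu et al. (2024). One unit is treated after period $T_0$ and is observed in periods $1,\ldots,T$. Its potential outcomes are $Y_t(0)$ and $Y_t(1)$, and its observed outcome is $Y_t$. The vectors $W_t$ and $Z_t$ collect outcomes of control units, and $U_t\in\mathbb R^d$ is the latent confounder. We write $t_-$ and $t_+$ for periods before and after treatment.

For nonnegative weights $\ell_{t_+}$ that sum to one, define the weighted effect for the treated unit,
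$$\phi_\ell=\sum_{t_+}\ell_{t_+}\{Y_{t_+}(1)-Y_{t_+}(0)\}.$$
Our weights depend on the control units and favor periods that resemble pre-treatment periods. If the effect is a constant $\phi$, then $\phi_\ell=\phi$ for every $\ell$.

For $x\ge1$, let
$$G_x=\sum_{1\le j\le x}j^{-d/2},\qquad H_x=\sum_{1\le j\le x}j^{1-d/2},\qquad r_x=(G_x/H_x)^{1/2}.$$
The orders of $r_T$ for $d\le4$ are those in the table. For $d\ge5$, $r_T$ is bounded away from zero.

## 3 Review of identification via bridge functions

An outcome bridge function $h^*$ satisfies $E\{Y_t(0)-h^*(W_t)\mid U_t\}=0$. A treatment bridge function $q^*$ satisfies
$$E\{q^*(Z_{t_-})\mid U_{t_-}=u\}=\frac{\mathrm dP_{U_{t_+}}}{\mathrm dP_{U_{t_-}}}(u).$$
Suppose that $Z_{t_-}$ is independent of $(Y_{t_-},W_{t_-})$ given $U_{t_-}$, and that the law of $(Y_t(0),W_t)$ given $U_t$ does not depend on $t$. The doubly robust formula of Qiu et al. (2024) is
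$$E\{Y_{t_+}(1)-Y_{t_+}(0)\}=E\{Y_{t_+}-h(W_{t_+})\}-E[q(Z_{t_-})\{Y_{t_-}-h(W_{t_-})\}],\tag{1}$$
which holds if $h=h^*$ or $q=q^*$.

A stochastic trend need not invalidate (1). For a Gaussian random walk measured with Gaussian error, their Example 1 supplies a treatment bridge function for each pair $(t_-,t_+)$. The difficulty is that averages along one trajectory no longer estimate the expectations in (1).

## 4 Weighted and doubly robust estimation

We first state our conditions, in which $C_0$ is a fixed constant.

**Condition 1.** The confounder is $U_t=X_t+V_t$. Here $X$ is a random walk in $\mathbb R^d$ with $X_0=0$, whose i.i.d. steps have mean zero, finite variance and an integrable characteristic function. The process $V$ is independent of $X$, and
$$E\max_{|t-T_0|\le m}|V_t-V_{T_0}|^2\le C_0m\quad\text{for all }m\ge1.$$

The process $V$ may contain a level shift at $T_0$, a seasonal pattern, or any process with bounded second moments. It may also contain a second random walk that starts at $T_0$. The confounder's dynamics can therefore change when treatment begins.

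**Condition 2.** For a measurable function $\Psi$, we have $(Y_t(0),W_t,Z_t)=\Psi(U_t,e_t)$ for all $t$. The process $e$ is strictly stationary and independent of $U$. Its $\beta$-mixing coefficients satisfy $\sum_{j\ge1}\beta(j)^{1/2}\le C_0$.

This is a version of the covariate shift condition of Qiu et al. (2024). Unlike theirs, it requires that the treatment not affect $Z_t$. The errors may be serially dependent and arbitrarily dependent across units. In particular, $Z_t=W_t$ is allowed.

Fix a working model $h$, possibly zero, and let $R_t=Y_t(0)-h(W_t)$.

**Condition 3.** There are measurable functions $\mu$ and $\lambda$ such that, for all $u$ and $v$,
$$|\mu(u)-\mu(v)|\le C_0(1+|u-v|),$$
$$C_0^{-1}|u-v|-1\le|\lambda(u)-\lambda(v)|\le C_0(1+|u-v|),$$
$$E\big[\,|R_t-\mu(u)|^8+\exp\{|Z_t-\lambda(u)|/C_0\}\ \big|\ U_t=u\big]\le C_0 .$$

The function $\mu$ may be any Lipschitz function plus any bounded measurable function. The requirement on $\lambda$ holds in a linear factor model whose loading matrix has rank $d$. Neither function is known or estimated.

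We now define the estimator. Take an integer $n\le\min(T_0/2,\,T-T_0)$, and let $g=\lceil\log n\rceil$ be the length of an excluded transition window. We use the periods
$$T_0-n\le t_-\le T_0-1,\qquad T_0+g<t_+\le T_0+n .$$
Let $k(z)=\exp(-|z|^2/\sigma^2)$ for any fixed $\sigma>0$, and set
$$N=\sum_{t_-,t_+}k(Z_{t_+}-Z_{t_-}),\qquad \hat q_{t_-}=\frac1N\sum_{t_+}k(Z_{t_+}-Z_{t_-}),\qquad \hat\ell_{t_+}=\frac1N\sum_{t_-}k(Z_{t_+}-Z_{t_-}).$$
The estimator has the form of (1):
$$\hat\phi=\sum_{t_+}\hat\ell_{t_+}\{Y_{t_+}-h(W_{t_+})\}-\sum_{t_-}\hat q_{t_-}\{Y_{t_-}-h(W_{t_-})\}.\tag{2}$$

**Theorem 1 (Rate of the weighting estimator).** *Under Conditions 1–3 with $d\le4$, as $n\to\infty$,*
$$\hat\phi-\phi_{\hat\ell}=O_p(r_n).$$
*The bound is uniform over $T_0$, $T$ and all models with a given step distribution and a given $C_0$.*

If $T_0/T\to\gamma\in(0,1)$, we can take $n$ proportional to $T$ and obtain the rate $r_T$.

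The reason a fixed bandwidth suffices is that a random walk's distribution is locally almost flat. Given two nearby states $u$ and $v$, the confounder is about as likely to visit $u$ before treatment and $v$ afterwards as to do the reverse. The two cases produce errors of opposite sign.

**Example 1.** Let $U_t$ be a scalar Gaussian random walk, $Y_t(0)=|U_t|+\varepsilon_t$ and $W_t=Z_t=U_t+\varepsilon_t'$, with independent standard normal errors. No outcome bridge function exists, because $E\{h(W_t)\mid U_t=u\}$ is analytic in $u$. Nor is $Y_t(0)$ linearly cointegrated with $W_t$. Yet (2) with $h=0$ has error $O_p(n^{-1/2})$.

A small modification gives double robustness. Let $\hat v=\sum\hat q_{t_-}^2+\sum\hat\ell_{t_+}^2$. If $\hat v>(\log n)^{-1/2}$, replace both sets of weights in (2) by uniform weights. Denote the resulting estimator by $\tilde\phi$ and its post-treatment weights by $\tilde\ell$.

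**Theorem 2 (Double robustness).** *Under Condition 2, $\tilde\phi-\phi_{\tilde\ell}\to0$ in probability as $n\to\infty$ in either of the following cases.*

*(i) Conditions 1 and 3 hold with $d\le4$. The error is then $O_p(r_n)$.*

*(ii) The function $h$ is an outcome bridge function, $E(R_t^4\mid U_t)\le C_0$, and the processes $Z$ and $R$ are independent given the path of $U$. Here $U$ is arbitrary.*

**Remark 1.** The working model may be an estimated linear function $h(w)=\hat\omega^\top w$, since (2) is linear in $h$. Case (i) persists if $\hat\omega=O_p(1)$ and Condition 3 holds with $R_t$ replaced by $Y_t(0)$ and by each coordinate of $W_t$. Case (ii) persists if $h^*(w)=\omega^\top w$ and $|\hat\omega-\omega|\max_t|W_t|\to0$ in probability.

**Remark 2.** Some endogenous timing is allowed. Suppose that Condition 1 holds for every fixed treatment time, and that a random $T_0\in[2n,T-n]$ satisfies $\mathrm{pr}(T_0=t\mid U,e)\le C_0/T$ for all $t$. The probability of a large error is then at most $C_0$ times its maximum over fixed treatment times. Hence Theorem 1 still holds.

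## 5 Optimality and the critical dimension

For the lower bound we consider a favorable submodel. Let $U=X$ be any random walk as in Condition 1, with known step distribution, and let
$$W_t=Z_t=U_t,\qquad Y_t=\mu(U_t)+\phi\,\mathbb 1(t>T_0)+\varepsilon_t,\tag{3}$$
where the $\varepsilon_t$ are i.i.d. standard normal and independent of $U$. For an integer $p\ge1$, let $\mathcal M_p$ be the class of functions whose partial derivatives of orders $1,\ldots,p$ are bounded by one.

**Theorem 3 (Lower bound).** *Fix $d\ge1$, $p\ge1$ and the step distribution. There are a constant $C$ and a prior $\Pi$ on $\mathcal M_p\times[-1,1]$ with the following property. For all $1\le T_0<T$, all $\epsilon\in(0,1)$ and every estimator $\check\phi$ in model (3),*
$$\int\mathrm{pr}_{\mu,\phi}\big(|\check\phi-\phi|<\epsilon r_T\big)\,\mathrm d\Pi(\mu,\phi)\le C\epsilon^{1/2}.$$

Model (3) satisfies Conditions 1–3 with $h=0$ and $C_0$ large enough. Theorems 1 and 3 therefore establish the table in Section 1.2.

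The prior does not depend on $T$. By dominated convergence, no sequence of estimators has error $o_p(r_T)$ at every fixed $(\mu,\phi)$. In particular, for $d\ge5$ every sequence of estimators is inconsistent at some fixed smooth outcome model.

This is a failure of estimation, since the effect remains identified. With Gaussian steps, $h^*=\mu$ is an outcome bridge function in (3), and the density ratio of $U_{t_+}$ to $U_{t_-}$ is a treatment bridge function for that pair of periods.

**Remark 3.** If effects may depend on $U_t$, their unweighted post-treatment average has no uniformly consistent estimator for any $d$. Let $T_0/T\to\gamma\in(0,1)$. Take $f\in\mathcal M_p$ that rises from zero on $\{u_1\le T^{1/2}\}$ to one on $\{u_1\ge2T^{1/2}\}$. By Donsker's theorem, with probability bounded away from zero, $f(U_t)$ is zero before treatment and is one in at least half of the later periods. On this event, the model with $\mu=f$ and no effect gives the same data as the model with $\mu=0$ and effects $f(U_t)$.

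## 6 Inference about a constant effect

The confounding errors can be of the same order as the idiosyncratic noise even after cancellation. We calibrate the two together using placebo treatment times.

Fix $\alpha\in(0,1)$ and an integer $M\ge1/\alpha$. Draw $J$ uniformly from $\{1,\ldots,M\}$, independently of the data. For $i=1,\ldots,M$, let $\hat\phi_i$ be (2) computed with $T_0$ replaced by
$$T_0+(i-J)(2n+1).$$
Thus $\hat\phi_J=\hat\phi$. Let $\hat w$ be the $\lceil(1-\alpha)M\rceil$th smallest of the values $|\hat\phi_i|$ with $i\ne J$.

**Condition 4.** The effect $Y_t(1)-Y_t(0)$ is a constant $\phi$. Moreover, $V_t=V_t^\circ+\Delta\,\mathbb 1(t>T_0)$, where $\Delta$ is a fixed vector and $(V_t^\circ)_{t\in\mathbb Z}$ is a fixed process with stationary increments and $V_0^\circ=0$.

This condition makes the placebo times comparable with the true one, while retaining a level shift in the confounder.

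**Theorem 4 (Placebo interval).** *Suppose that Conditions 1–4 hold with $d\le4$, that $n\to\infty$, and that $n=o\{\min(T_0,T-T_0)\}$. Then, with probability taken over the data and $J$,*
$$\liminf\ \mathrm{pr}(|\hat\phi-\phi|\le\hat w)\ge1-\alpha,\qquad \hat w=O_p(r_n).$$

The interval does not use $d$, $C_0$ or the step distribution. When $T_0/T\to\gamma\in(0,1)$, its length is within an arbitrarily slowly growing factor of the minimax rate if $n/T$ tends to zero slowly enough.

## 7 Discussion

Under stochastic trends, weighting can replace an outcome model for up to four trends, although the rate for four is too slow to be of practical use. With five or more, structure beyond finite smoothness, such as linearity, is necessary.

Our results concern rates, and we have not studied limit distributions or finite-sample performance. Condition 1 excludes a fixed nonzero drift. Condition 3 excludes a trend in the treated unit on which no control unit loads. We also do not cover stationary confounders that shift at treatment in directions other than the $d$ trending ones. Adjusting for those might be possible by combining our weights with a treatment bridge function. Finally, Remark 2 does not cover treatment at the first passage of a threshold.

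## Supplementary Materials

## S1 Auxiliary results for random walks

Throughout, $c$ and $C$ are positive constants that depend only on the step distribution, $C_0$, $\sigma$ and $p$. The indices $s$ and $t$ refer to periods $T_0-s$ and $T_0+t$. Put
$$A_s=X_{T_0-s}-X_{T_0},\quad B_t=X_{T_0+t}-X_{T_0},\quad a_s=V_{T_0-s}-V_{T_0},\quad b_t=V_{T_0+t}-V_{T_0}.$$
Then $A$ and $B$ are independent random walks, which we extend by independent steps when needed. Define
$$D_{st}=B_t+b_t-A_s-a_s,\qquad \bar D_{st}=(B_t+b_t+A_s+a_s)/2,$$
so that $D_{st}=U_{T_0+t}-U_{T_0-s}$.

Let $\varphi$ be the modulus of the characteristic function of a step. The steps have a density and finite variance, so $\varphi(\zeta)\le1-c\min(1,|\zeta|^2)$. Since $\varphi$ is integrable, this gives $\int\varphi^j\le Cj^{-d/2}$. By Fourier inversion, a signed sum of $j$ steps has a density bounded by $Cj^{-d/2}$.

We also use the local limit theorem: the density of $X_j/j^{1/2}$ converges uniformly, and hence in total variation, to a nondegenerate normal density (Bhattacharya and Rao, 1976, Theorem 19.1).

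Finally, $H_{5x}\le CH_x$. The ratio $H_x/G_x$ is nondecreasing, because it is the mean of the integers $j\le x$ with weights proportional to $j^{-d/2}$.

**Lemma S1.** *Let $a_s$ and $b_t$ be arbitrary deterministic vectors, let $\xi\in\mathbb R^d$, and let $\mathcal S,\mathcal T\subseteq\{1,\ldots,n\}$. For $f:\mathbb R^d\to\mathbb C$ with $\|f\|_*^2=\int|f(x)|^2(1+|x|)^{d+3}\mathrm dx<\infty$, put*
$$\Xi=\sum_{s\in\mathcal S,\,t\in\mathcal T}e^{\mathrm i\xi\cdot\bar D_{st}}f(D_{st}).$$
*Then $E|\Xi|^2\le CH_n^2\|f\|_*^2$. If $\int f=0$, then $E|\Xi|^2\le CG_nH_n\|f\|_*^2$.*

*Proof.* Each $D_{st}$ has a bounded density, so by approximation we may assume that $f$ is a Schwartz function. Let $\Gamma=\sum_{j=1}^n\varphi^j$. Then
$$\int\Gamma\le CG_n,\qquad\int\Gamma^2\le CH_n,\qquad\min(1,|\zeta|^2)\{1+\Gamma(\zeta)\}\le C.\tag{S1}$$
Write $\mathcal A(\zeta)=\sum_{s}e^{\mathrm i\zeta\cdot(A_s+a_s)}$ and $\mathcal B(\zeta)=\sum_te^{\mathrm i\zeta\cdot(B_t+b_t)}$. Fourier inversion gives
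$$\Xi=(2\pi)^{-d}\int\hat f(\eta)\,\mathcal A(\xi/2-\eta)\,\mathcal B(\xi/2+\eta)\,\mathrm d\eta .$$
For $s\le s'$, we have $|Ee^{\mathrm i\zeta\cdot A_s-\mathrm i\zeta'\cdot A_{s'}}|=\varphi(\zeta-\zeta')^s\varphi(\zeta')^{s'-s}$. Hence
$$|E\,\mathcal A(\zeta)\overline{\mathcal A(\zeta')}|\le\Gamma(\zeta-\zeta')\big[\{1+\Gamma(\zeta)\}+\{1+\Gamma(\zeta')\}\big],$$
and the same bound holds for $\mathcal B$. By independence, $E|\Xi|^2$ is at most the sum of the four integrals
$$\iint|\hat f(\eta)\hat f(\eta')|\,\Gamma_0^2(1+\Gamma_1)(1+\Gamma_2)\,\mathrm d\eta\,\mathrm d\eta',\tag{S2}$$
where $\Gamma_i=\Gamma(\zeta_i)$ and
$$\zeta_0=\eta-\eta',\qquad\zeta_1\in\{\xi/2-\eta,\ \xi/2-\eta'\},\qquad\zeta_2\in\{\xi/2+\eta,\ \xi/2+\eta'\}.$$

For nonnegative functions $m,u,v$ and $i\in\{1,2\}$, we have
$$\iint m(\eta)m(\eta')\,u(\zeta_0)\{1+v(\zeta_i)\}\,\mathrm d\eta\,\mathrm d\eta'\le\|u\|_1\big(\|m\|_2^2+\|m\|_\infty^2\|v\|_1\big).\tag{S3}$$
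The first term follows from the Cauchy–Schwarz inequality. The second follows because $(\eta,\eta')\mapsto(\zeta_0,\zeta_i)$ preserves Lebesgue measure.

Now $(1+\Gamma_1)(1+\Gamma_2)\le\sum_{i=1}^2(1+\Gamma_i^2)$ and $\|\hat f\|_2+\|\hat f\|_\infty\le C\|f\|_*$. The first claim follows from (S1)–(S3).

Suppose that $\int f=0$. Then $|\hat f(\eta)|\le|\eta|\int|x||f(x)|\,\mathrm dx\le C|\eta|\|f\|_*$. Thus $m(\eta)=|\hat f(\eta)|/\min(1,|\eta|)$ satisfies $\|m\|_2+\|m\|_\infty\le C\|f\|_*$.

The difference $\zeta_2-\zeta_1$ equals $2\eta$, $\eta+\eta'$ or $2\eta'$. Both $|\eta|$ and $|\eta'|$ are therefore at most $2\max_i|\zeta_i|$, and
$$\min(1,|\eta|)\min(1,|\eta'|)\le4\max_{0\le i\le2}\min(1,|\zeta_i|^2).$$
By (S1), this factor cancels one of $\Gamma_0$, $1+\Gamma_1$ and $1+\Gamma_2$. The integrand of (S2) is thus at most
$$C\,m(\eta)m(\eta')\sum_{i=1}^2\big\{\Gamma_0^2(1+\Gamma_i)+\Gamma_0(1+\Gamma_i^2)\big\}.$$
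By (S1) and (S3), each term integrates to at most $CG_nH_n\|f\|_*^2$. ∎

In the next two lemmas and in Sections S2.1–S2.2, sums run over $1\le s\le n$ and $g<t\le n$.

**Lemma S2.** *Under Condition 1, let $F$ be measurable, with $F(u,v)=-F(v,u)$ and $|F(u,v)|\le Ce^{-c|u-v|}$. Then, uniformly in $F$,*
$$\sum_{s,t}F(U_{T_0-s},U_{T_0+t})=O_p\{(G_nH_n)^{1/2}\}.$$

*Proof.* Let $\mathbb B$ be the ball with center $V_{T_0}$ and radius $KT_0^{1/2}$. By Kolmogorov's inequality and Condition 1, all states in the sum lie in $\mathbb B$ except with probability $C/K^2$. On that event we may replace $F$ by $F_K=F\,\mathbb 1_{\mathbb B\times\mathbb B}$.

Condition on $V$, and put $f(z,x)=F_K(z-x/2,z+x/2)$. This function is odd in $x$ and vanishes unless $z\in\mathbb B$. The truncated sum equals $\Sigma(U_{T_0})$, where
$$\Sigma(z)=\sum_{s,t}f(z+\bar D_{st},D_{st}).$$
We have $U_{T_0}=X_{T_0-n}-A_n+V_{T_0}$. The variable $X_{T_0-n}$ is independent of $(A_s,B_t)_{s,t\le n}$ and has density at most $CT_0^{-d/2}$. Hence
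$$E\,\Sigma(U_{T_0})^2\le CT_0^{-d/2}\,E\int\Sigma(z)^2\,\mathrm dz .$$
The Fourier transform of $\Sigma$ at $\xi$ is $\sum_{s,t}e^{\mathrm i\xi\cdot\bar D_{st}}f_\xi(D_{st})$, where $f_\xi(x)=\int e^{-\mathrm i\xi\cdot z}f(z,x)\,\mathrm dz$. Each $f_\xi$ is odd and so has integral zero. Lemma S1 and two applications of Plancherel's theorem give
$$E\int\Sigma(z)^2\,\mathrm dz\le CG_nH_n\iint f(z,x)^2(1+|x|)^{d+3}\,\mathrm dz\,\mathrm dx\le CG_nH_nK^dT_0^{d/2}.$$
The original sum therefore exceeds $y(G_nH_n)^{1/2}$ in absolute value with probability at most $C/K^2+CK^d/y^2$. Choose $K$ large, and then $y$. ∎

**Lemma S3.** *Under Condition 1 with $d\le4$, let $N^*=\sum_{s,t}\mathbb 1(|D_{st}|\le1)$. For each $\epsilon>0$ there is $\delta>0$ such that $\mathrm{pr}(N^*<\delta H_n)\le\epsilon$ for all large $n$, uniformly over the law of $V$.*

*Proof.* We apply the second moment method on several well-separated time scales. Fix integers $K_1,K_2,K_3\ge4$ and set $m_1=n$. For $i=1,\ldots,K_2$, let
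$$l_i=\begin{cases}m_i/2,&d\le3,\\ m_i^{1/2},&d=4,\end{cases}\qquad m_{i+1}=\lfloor l_i/K_3\rfloor .$$
For large $n$, we have $l_{K_2}/2>g$ and $H_{m_{K_2}}\ge c(K_2,K_3)H_n$.

Stage $i$ consists of the pairs $(s,t)$ with $l_i\le s\le m_i$ and $s/2\le t\le s$. Give such a pair the weight $s^{-d/2}$. The total weight of stage $i$ is at least $cH_{m_i}$.

Call a pair regular if $|b_t-a_s|^2\le K_1s$. Call a stage regular if its regular pairs carry at least half of its weight. By Condition 1, a pair is irregular with probability at most $4C_0/K_1$. By two applications of Markov's inequality, at least $K_2/2$ stages are regular except with probability $16C_0/K_1$.

Let $N_i^*$ count the pairs in stage $i$ with $|D_{st}|\le1$. It is measurable with respect to $\mathcal F_i=\sigma(V,A_j,B_j:j\le m_i)$. The event
$$\Omega_i=\{|B_{m_{i+1}}-A_{m_{i+1}}|^2\le l_i\}$$
belongs to $\mathcal F_{i+1}$ and fails with probability at most $C/K_3$. On $\Omega_i$, a regular pair in stage $i$ satisfies
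$$D_{st}=x+(B_t-B_{m_{i+1}})-(A_s-A_{m_{i+1}}),$$
where $x$ is $\mathcal F_{i+1}$-measurable, $|x|\le(1+K_1^{1/2})s^{1/2}$, and $s/4\le t-m_{i+1}\le s$. Apply Chebyshev's inequality to the increment of $A$ and the local limit theorem to that of $B$. For large $n$, this gives
$$\mathrm{pr}(|D_{st}|\le1\mid\mathcal F_{i+1})\ge c(K_1)s^{-d/2}.$$

Thus $E(N_i^*\mid\mathcal F_{i+1})\ge2c_1H_{m_i}$ on $\Omega_i$ when stage $i$ is regular, where $c_1=c_1(K_1)>0$. Next apply Lemma S1 to the walks restarted at step $m_{i+1}$, with $\xi=0$ and $f$ the indicator of the unit ball. It gives $E(N_i^{*2}\mid\mathcal F_{i+1})\le CH_{m_i}^2$. By the Paley–Zygmund inequality, on $\Omega_i$ a regular stage has $N_i^*\ge c_1H_{m_i}$ with conditional probability at least some $c_2=c_2(K_1)>0$.

Revealing $V$ and then the stages in the order $K_2,\ldots,1$, we obtain
$$\mathrm{pr}(N^*<c_1H_{m_{K_2}})\le16C_0/K_1+(1-c_2)^{K_2/2}+CK_2/K_3 .$$
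Choose $K_1$, $K_2$ and $K_3$ large, in that order. ∎

## S2 Proofs

### S2.1 Proof of Theorem 1

Write $k_{st}=k(Z_{T_0+t}-Z_{T_0-s})$. Then
$$\hat\phi-\phi_{\hat\ell}=S/N,\qquad S=\sum_{s,t}k_{st}(R_{T_0+t}-R_{T_0-s}).$$
The two windows are more than $g$ periods apart. At a cost of $\beta(g)\le C_0^2/g^2$ in total variation, we may assume that their error processes are independent.

Let $(R,Z)$ and $(R',Z')$ be independent draws from the conditional laws given $U_t=u$ and $U_t=v$. Since $k(z)^8\le Ce^{-|z|/C_0}$, Condition 3 gives $\|k(Z'-Z)\|_8\le Ce^{-c|u-v|}$. By Hölder's inequality,
$$\|k(Z'-Z)\|_4+\|k(Z'-Z)(R'-R)\|_4\le\Phi(v-u),\qquad\Phi(x)=Ce^{-c|x|}.\tag{S4}$$

*Conditional means.* The function $F(u,v)=E\{k(Z'-Z)(R'-R)\}$ is antisymmetric because $k$ is even. By (S4) and Lemma S2,
$$E(S\mid U)=O_p\{(G_nH_n)^{1/2}\}.$$
For $|u-v|\le1$, Jensen's inequality and Condition 3 give $Ek(Z'-Z)\ge c$. Hence $E(N\mid U)\ge cN^*$.

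*Conditional variances.* Set $\beta(0)=1$. As the two error processes are independent, the mixing coefficient between the errors of the pairs $(s,t)$ and $(s',t')$ is at most $\beta(|s-s'|)+\beta(|t-t'|)$. Davydov's (1968) inequality bounds a covariance by a constant times the square root of the mixing coefficient times the two $L^4$ norms. So both $\mathrm{var}(S\mid U)$ and $\mathrm{var}(N\mid U)$ are at most
$$C\sum_{s,s',t,t'}\{\beta(|s-s'|)^{1/2}+\beta(|t-t'|)^{1/2}\}\,\Phi(D_{st})\Phi(D_{s't'}).\tag{S5}$$
For $t\le t'$, integrate first over $B_{t'}-B_t$ and then over $B_t-A_s$. The density bound gives
$$E\{\Phi(D_{st})\Phi(D_{s't'})\}\le C(1+t'-t)^{-d/2}(s+t)^{-d/2}.$$
The part of (S5) involving $\beta(|s-s'|)$ thus has expectation at most $CG_nH_n$. Exchanging the roles of $A$ and $B$ gives the same bound for the other part.

It follows that $S=O_p\{(G_nH_n)^{1/2}\}$ and $N\ge cN^*-O_p\{(G_nH_n)^{1/2}\}$. For $d\le4$ we have $G_n=o(H_n)$, so Lemma S3 gives $1/N=O_p(1/H_n)$. Therefore $S/N=O_p(r_n)$. Every bound used is uniform in the stated sense. ∎

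### S2.2 Proof of Theorem 2

In case (i),
$$N^2\hat v=\sum_s\Big(\sum_tk_{st}\Big)^2+\sum_t\Big(\sum_sk_{st}\Big)^2 .$$
After the decoupling in Section S2.1, (S4) and the Cauchy–Schwarz inequality show that its conditional mean given $U$ is bounded by (S5). Thus $\hat v=O_p(G_n/H_n)=O_p(1/\log n)$. The weights are replaced with probability tending to zero, and Theorem 1 applies.

In case (ii), condition on the paths of $U$ and $Z$. The weights are then fixed and each $R_t$ has mean zero. By Davydov's inequality, $|\mathrm{cov}(R_t,R_{t'})|\le C\beta(|t-t'|)^{1/2}$. The error therefore has conditional mean zero and conditional variance at most $C$ times the sum of the squared weights. For large $n$, this sum is at most $(\log n)^{-1/2}$. ∎

### S2.3 Proof of Theorem 3

The plan is to raise $\phi$ while lowering $\mu$ along the post-treatment path. We show that this changes few coefficients of the prior and few pre-treatment means.

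*The prior.* Let $\nu=p+2$. Let $\psi$ be the $d$-fold tensor product of the cardinal B-spline obtained by convolving $\nu$ copies of $\mathbb 1_{[0,1]}$. For $j\ge0$ and $l\in\mathbb Z^d$, put $\psi_{jl}(u)=\psi(2^{-j}u-l)$. Its support is the cell $Q_{jl}=2^j(l+[0,\nu]^d)$, of diameter $\kappa2^j$ with $\kappa=\nu d^{1/2}$.

The function $\psi$ is nonnegative and $p$ times continuously differentiable, and $\sum_l\psi_{jl}=1$. The two-scale relation for B-splines (Chui, 1992, Chapter 4) states that
$$\psi_{j+1,l'}=\sum_lw_{l-2l'}\psi_{jl},\qquad\sum_{l'}w_{l-2l'}=1,$$
where $w\ge0$ is supported on $\{0,\ldots,\nu\}^d$. When $w_{l-2l'}>0$, we call $Q_{j+1,l'}$ a parent of $Q_{jl}$. A parent contains its child.

Let the coordinates of $\vartheta=(\phi,\theta_*,(\theta_{jl}))$ be i.i.d. with density $\varpi(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Set
$$\mu(u)=\theta_*+\tau\sum_{j\ge0}2^{j/2}\sum_l\theta_{jl}\{\psi_{jl}(u)-\psi_{jl}(0)\}.$$
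The derivatives of orders $1,\ldots,p$ of the $j$th term are bounded by $C\tau2^{-j/2}$. The series therefore converges locally uniformly, and $\mu\in\mathcal M_p$ for a small constant $\tau$. This defines $\Pi$.

*A perturbation.* Let $\mathcal U_-=\{U_0,\ldots,U_{T_0}\}$, which contains the origin, and let $\mathcal U_+=\{U_{T_0+1},\ldots,U_T\}$. Define
$$\chi_j=\sum_l\mathbb 1(Q_{jl}\cap\mathcal U_+\ne\emptyset)\,\psi_{jl}.$$
Then $0\le\chi_j\le1$, and $\chi_j=1$ on $\mathcal U_+$. With $j^*=\lfloor\log_4T\rfloor$, write
$$\chi_0=\chi_{j^*}+\sum_{j<j^*}(\chi_j-\chi_{j+1}).$$

By the two-scale relation, $\chi_j-\chi_{j+1}$ is a combination of the $\psi_{jl}$ with coefficients in $[-1,1]$. If $Q_{jl}$ meets $\mathcal U_+$, so do all its parents, and its coefficient is zero. The coefficient is also zero if no parent meets $\mathcal U_+$.

For $j<j^*$, discard the terms whose cells miss $\mathcal U_-\cup\mathcal U_+$. We obtain a finite sum
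$$\chi=\sum_{j\le j^*}\sum_lc_{jl}\psi_{jl},\qquad|c_{jl}|\le1,$$
that agrees with $\chi_0$ on $\mathcal U_-\cup\mathcal U_+$. For $j<j^*$, each cell with $c_{jl}\neq0$ has a parent that meets both $\mathcal U_-$ and $\mathcal U_+$.

Define a direction $v=v(U)$ in the parameter space by
$$v_\phi=1,\qquad v_*=-\chi(0),\qquad v_{jl}=-c_{jl}/(\tau2^{j/2}),$$
with all other coordinates zero. Adding $\delta v$ to $\vartheta$ raises $\phi$ by $\delta$ and lowers $\mu$ by $\delta\chi$. Let $m(\vartheta)$ be the conditional mean of $(Y_1,\ldots,Y_T)$ given $U$, which is linear in $\vartheta$. The entries of $m(v)$ are zero after treatment and $-\chi_0(U_{t_-})$ before it.

Let $N_j$ count the level-$j$ cells that meet both $\mathcal U_-$ and $\mathcal U_+$. Let $N'$ count the level-$j^*$ cells that meet $\mathcal U_+$. Let $N''$ count the pre-treatment periods whose state is within distance $\kappa$ of $\mathcal U_+$. Then
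$$|v|^2+|m(v)|^2\le C\Big(1+N'+N''+\sum_{j=1}^{j^*}2^{-j}N_j\Big).\tag{S6}$$

*Counting cells.* Fix $L=2^j\le T^{1/2}$. For a large constant $\kappa_0$ and all $t\ge0$,
$$\mathrm{pr}(|B_t|\le\kappa_0L)\ge c(1+t/L^2)^{-d/2}.$$
This follows from the local limit theorem when $t/L^2$ is large, and from Chebyshev's inequality otherwise. Summing over $t$ gives $\sum_{t=0}^T\mathrm{pr}(|B_t|\le\kappa_0L)\ge cL^2G_{T/L^2}$.

Let $\rho_+(x)=\mathrm{pr}(\min_{0\le t\le T}|B_t-x|\le\kappa L)$, and define $\rho_-$ from $A$ in the same way. With $\kappa_1=\kappa+\kappa_0$, the strong Markov property at the first such visit gives
$$\rho_+(x)\le\frac{C}{L^2G_{T/L^2}}\sum_{t=0}^{2T}\mathrm{pr}(|B_t-x|\le\kappa_1L).\tag{S7}$$
The analogous bound holds for $\rho_-$. Next, the density bound gives
$$\sum_{s,t=0}^{2T}\mathrm{pr}(|B_t-A_s|\le2\kappa_1L)\le C\sum_{i=0}^{4T}(i+1)(1+i/L^2)^{-d/2}\le CL^4H_{T/L^2},\tag{S8}$$
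where the last step groups the terms into blocks of length $L^2$.

Each level-$j$ cell has volume $(\nu L)^d$, and almost every point lies in $\nu^d$ such cells. So $N_j$ is at most $L^{-d}$ times the volume of the set of points within $\kappa L$ of both $\mathcal U_-$ and $\mathcal U_+$. This volume is unchanged when both sets are translated by $-U_{T_0}$. Moreover,
$$\int\mathrm{pr}(|A_s-x|\le\kappa_1L)\,\mathrm{pr}(|B_t-x|\le\kappa_1L)\,\mathrm dx\le CL^d\,\mathrm{pr}(|B_t-A_s|\le2\kappa_1L).$$
Independence of $A$ and $B$, together with (S7) and (S8), now yields
$$EN_j\le L^{-d}\int\rho_-\rho_+\le C\,\frac{H_{T/L^2}}{G_{T/L^2}^2}\le C\,\frac{H_T}{G_T}.$$
Taking $L=2^{j^*}$ in (S7) gives $EN'\le L^{-d}\int\rho_+\le CT/L^2\le C$. Taking $L=1$ in (S7) and (S8) gives $EN''\le\sum_{s=0}^{T}E\rho_+(A_s)\le CH_T/G_T$. The expectation of (S6) is therefore at most $Cr_T^{-2}$.

*Testing.* Generate $(U,\vartheta,Y)$ with $\vartheta$ drawn from the prior independently of $U$. Let $P_\delta$ be the law of $(U,\vartheta+\delta v(U),Y)$. Under $P_\delta$, given $U$ and the value $\vartheta'$ of the second component, $Y$ is normal with mean $m(\vartheta')-\delta m(v)$ and identity covariance.

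Conditionally on $U$, the Hellinger affinity of $P_0$ and $P_\delta$ is thus
$$e^{-\delta^2|m(v)|^2/8}\prod_i\int\{\varpi(x)\varpi(x-\delta v_i)\}^{1/2}\mathrm dx\ \ge\ 1-C\delta^2\{|v|^2+|m(v)|^2\}.$$
The inequality holds because $\varpi^{1/2}$ is Lipschitz with compact support. After averaging over $U$, the total variation distance between $P_0$ and $P_\delta$ is at most $C\delta/r_T$.

Let $\mathcal E=\{|\check\phi-\phi|<\epsilon r_T\}$, and let $\delta_i=2i\epsilon r_T$ for $i=0,\ldots,K-1$. Then
$$P_{\delta_i}(\mathcal E)=P_0(|\check\phi-\phi-\delta_i|<\epsilon r_T).$$
These $K$ events are disjoint, so their probabilities sum to at most one. Hence $P_0(\mathcal E)\le1/K+CK\epsilon$. Take $K=\lceil\epsilon^{-1/2}\rceil$. ∎

### S2.4 Proof of Theorem 4

Let $\mathcal E_i$ be $\hat\phi_i$ computed from the untreated outcomes. Each placebo window lies entirely before or entirely after treatment, and each set of weights sums to one. Hence $\hat\phi_i=\mathcal E_i$ for $i\ne J$, and $\hat\phi-\phi=\mathcal E_J$. We show that the law of $(\mathcal E_1,\ldots,\mathcal E_M)$ given $J=j$ is within $o(1)$ in total variation of a law that does not depend on $j$.

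No window uses the periods $T_0+1,\ldots,T_0+g$. The shift $\Delta$ and the steps of $X$ in those periods therefore enter only through $\Delta+B_g$. By the local limit theorem, the total variation distance between $\Delta+B_g$ and $B_g$ tends to zero. We may thus assume that $\Delta=0$.

Let $t_j=T_0-(j-1)(2n+1)-n$ be the first period used when $J=j$. The vector $(\mathcal E_1,\ldots,\mathcal E_M)$ is a function of $(U_{t_j+t},e_{t_j+t})_{t\ge0}$, and this function does not depend on $j$. By stationarity of $e$ and of the increments, that sequence has the law of
$$(X'_{t_j}-V^\circ_{-t_j}+U_t,\ e_t)_{t\ge0},$$
where $X'$ is an independent copy of $X$.

We have $t_j/T_0\to1$. By Conditions 1 and 4,
$$E|V^\circ_{-t_j}-V^\circ_{-T_0}|^2\le C_0(T_0-t_j)=o(T_0).$$
Condition on $(X,V^\circ,e)$ and apply the local limit theorem to $X'$. This shows that replacing $t_j$ by $T_0$ changes the displayed law by $o(1)$ in total variation, which proves the claim.

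Up to an error of $o(1)$, we may therefore treat $J$ as independent of $(\mathcal E_1,\ldots,\mathcal E_M)$. With ties broken by index, the rank of $|\mathcal E_J|$ among the $|\mathcal E_i|$ is then uniform on $\{1,\ldots,M\}$. If this rank is at most $\lceil(1-\alpha)M\rceil$, then $|\mathcal E_J|\le\hat w$. This proves the coverage statement.

Finally, the law of $\mathcal E_i$ given $J=j$ is within $o(1)$ of its law given $J=i$. Under the latter, $\mathcal E_i=O_p(r_n)$ by Theorem 1. Since $M$ is fixed, $\hat w=O_p(r_n)$. ∎
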